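\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assu}{Assumption}[section]
\def\RR{\mathbb R}
\def\BS{\mathbb S}
\def\PP{\mathbb P}
\def\EE{\mathcal E}
\def\ZZ{\mathcal Z}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Consensus-Based Optimization on the Sphere:\\ Global Convergence by Spontaneous Symmetry Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic Kuramoto--Vicsek method of Fornasier, Huang, Pareschi and S\"unnen for global optimization on the sphere. Its main applications have even cost functions and start from the uniform distribution. In this situation the mean-field limit is stationary, so it cannot explain the convergence of the method. We prove that the system of $N$ particles breaks the symmetry by itself. For a smooth even cost with two global minimizers, at every noise level and from every initial configuration with variance bounded below, it selects one of them in time $O(\log N)$. For uniform initialization we determine this time up to $O(\log\log N)$. If the minimizers form a great sphere, the time jumps from logarithmic to exponential at an explicit noise threshold. For a general Lipschitz cost with a polar set of minimizers, the method stops near a global minimizer except with probability $e^{-cN}$, uniformly in the large weight parameter $\alpha$. This confirms for such costs the conjecture that well-preparation of the initial datum is unnecessary. Finally, leading eigenvectors are computed to arbitrary accuracy at any fixed $\alpha>0$.
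\end{abstract}

\section{Introduction}

\subsection{Optimization problems with symmetries}

Many tasks in signal processing and machine learning ask for a line through the origin. Examples are principal component analysis, robust subspace detection and phase retrieval. They lead to the minimization of a nonconvex function $\EE$ on the unit sphere with $\EE(v)=\EE(-v)$, whose minimizer is never unique. This is a difficulty for any method that averages good candidates, because the average of two opposite solutions is the origin.

\subsection{Consensus-based optimization}

Consensus-based optimization (CBO), introduced in \cite{PTTM} and first analyzed in \cite{CCTT}, is a method of this kind. Particles drift towards a weighted mean of their positions and diffuse in proportion to their distance from it. Fornasier, Klock and Riedl \cite{FKR} proved global convergence in Euclidean space for a \emph{unique} minimizer. They approximate the particles on a fixed time interval by a deterministic mean-field equation. Convergence results for modified dynamics are given in \cite{BDP,CLS,FHKM}, and Huang, Kim and Park \cite{HKP} prove mean-field convergence for an intrinsic model localized in a geodesic ball of a manifold. Several minimizers are handled in \cite{BRW,FS} by changing the algorithm, so that each particle has its own consensus point. Fornasier and Sun \cite{FS} motivate this change by noting that symmetry can freeze the mean-field consensus point of the original method.

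\subsection{Consensus-based optimization on the sphere}

Let $d\ge3$, $\BS=\BS^{d-1}$, and $\lambda,\sigma,\alpha>0$. Let $\EE:\BS\to\RR$ be Lipschitz, with set of global minimizers $\ZZ$. The method of \cite{FHPS1,FHPS} is the system
\begin{equation}\label{sde}
dV^i_t=\lambda P(V^i_t)m_t\,dt+\sigma|V^i_t-m_t|P(V^i_t)\,dB^i_t-\frac{\sigma^2}2(d-1)|V^i_t-m_t|^2V^i_t\,dt
\end{equation}
for $i=1,\dots,N$. Here $P(v)=I-vv^T$, the $B^i$ are independent Brownian motions in $\RR^d$, and
\[
m_t=\frac{\int v\,e^{-\alpha\EE}\,d\rho^N_t}{\int e^{-\alpha\EE}\,d\rho^N_t},\qquad \rho^N_t=\frac1N\sum_{i=1}^N\delta_{V^i_t}.
\]
The system is well posed on $\BS^N$ \cite{FHPS1}. Convergence is proved in \cite{FHPS}, and for anisotropic noise in \cite{FHPS3}, for \emph{well-prepared} data. This means that the initial law is already concentrated near a minimizer and that $\sigma^2/\lambda$ is exponentially small in $\alpha$. The experiments of \cite{FHPS} succeed from uniform samples, and its authors conjecture that well-preparation can be removed.

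For even $\EE$ the conjecture is false at the mean-field level. The uniform law has consensus point $0$ and is stationary for all $\alpha,\lambda,\sigma$. Any convergence must therefore come from the fluctuations of the finite system, at times that diverge with $N$.

We run the method with a stopping rule. Set
\[
s=\frac{2\lambda}{\sigma^2},\qquad
R(\rho,m)=\begin{cases}\int|v-m|\,d\rho(v)&\text{if }s>d-3,\\ 1-|m|&\text{if }s\le d-3.\end{cases}
\]
For a tolerance $\delta\in(0,\frac12)$ the method stops at
\[
\tau=\inf\{t\ge1:\ R(\rho^N_t,m_t)\le\delta\}
\]
and returns $m_\tau$. For $s>d-3$ this is the consensus test proposed in \cite{FHPS}, and the mean of the particles is then within $\delta$ of $m_\tau$. With stronger noise one cannot expect the swarm to collapse. Indeed, for $s<d-3$ a consensus point frozen at $z\in\BS$ admits a stationary density proportional to $|v-z|^{-s-2}$. We then test only the concentration of the weights. In both cases $R\ge1-|m|$.

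\subsection{Main results and sketch of the proof}

Let $dv$ be the normalized surface measure and $\gamma_\alpha$ the probability measure proportional to $e^{-\alpha\EE}dv$. Let $\mu_\alpha$ be the largest eigenvalue of $\int vv^Td\gamma_\alpha$, and put
\[
\Gamma_\alpha=(d-1)\Big((\lambda+\sigma^2)\mu_\alpha-\frac{\sigma^2}2\Big).
\]
The \emph{variance} of a configuration is $1-|\frac1N\sum_iV^i|^2$.

\begin{assu}\label{ass}
The cost $\EE$ is $C^\infty$ and even. Moreover $\ZZ=F\cap\BS$ for a subspace $F$ of dimension $D$ with $1\le D\le\max\{1,d-3\}$, and $\gamma_\alpha$ converges weakly to the uniform law on $\ZZ$ as $\alpha\to\infty$.
\end{assu}

The last condition is automatic if $D=1$, that is, if $\ZZ=\{\pm v^*\}$. It also holds whenever the isometries preserving $\EE$ act transitively on $\ZZ$. The case $D=1$ includes simple leading eigenvectors, smoothed robust subspace detection with a unique optimal line, and real phase retrieval of a unit vector from injective measurements. Complex phase retrieval gives $D=2$. Nothing is assumed about local minimizers.

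\begin{theorem}[Symmetry breaking]\label{main}
Let Assumption \ref{ass} hold, and fix $\lambda,\sigma,\nu>0$ and $\delta\in(0,\frac12)$. There are $\alpha_0,C$ such that, for every $\alpha\ge\alpha_0$, the following statements hold with probability tending to one as $N\to\infty$.
\begin{enumerate}
\item[(i)] If $D=1$, then $\tau\le C\log N$, uniformly over all initial configurations of variance at least $\nu$.
\item[(ii)] If the $V^i_0$ are independent and uniform and $2\lambda>(D-2)\sigma^2$, then $\Gamma_\alpha>0$ and
\begin{equation}\label{cutoff}
\Big|\tau-\frac{\log N}{2\Gamma_\alpha}\Big|\le C\log\log N.
\end{equation}
\item[(iii)] If the $V^i_0$ are independent and uniform and $2\lambda<(D-2)\sigma^2$, then $\tau\ge e^{c_\alpha N}$ for some $c_\alpha>0$.
\end{enumerate}
In each case $\dist(m_\tau,\ZZ)\le3\sqrt\delta$.
\end{theorem}

The accuracy of the output does not depend on symmetry. A compact subset of $\BS$ is \emph{polar} if spherical Brownian motion almost surely avoids it at positive times. Finite sets are polar, and so are finite unions of compact submanifolds of codimension at least two.

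\begin{theorem}[Removal of well-preparation]\label{general}
Let $\EE$ be Lipschitz and $\ZZ$ polar, and fix $\lambda,\sigma,\nu>0$ and $\delta\in(0,\frac12)$. There are $\alpha_0,N_0,c>0$ such that, for all $\alpha\ge\alpha_0$, all $N\ge N_0$ and every initial configuration of variance at least $\nu$,
\[
\mathbb E\tau<\infty,\qquad \PP\big(\dist(m_\tau,\ZZ)>3\sqrt\delta\big)\le e^{-cN}.
\]
\end{theorem}

For eigenvectors it is not even necessary to take $\alpha$ large.

\begin{theorem}[Eigenvectors at any $\alpha$]\label{eigen}
Let $\EE(v)=-\la v,Qv\ra$, where the symmetric matrix $Q$ is not a multiple of the identity. Let $2\lambda>(d+1)\sigma^2$, and let the $V_0^i$ be independent and uniform. For every $\alpha>0$ and $\delta\in(0,\frac12)$ there is $C$ such that, with probability tending to one, \eqref{cutoff} holds and $\dist(m_\tau,\ZZ)\le2\delta$.
\end{theorem}

\begin{proof}[Sketch of the proof of Theorem \ref{main}]
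We compare $\rho^N_t$ with the solution $f_t$ of the \emph{linear} Fokker--Planck equation driven by the random path $m_t$. The two remain close long after the mean-field approximation has failed. For $\ZZ=\{\pm v^*\}$ and $\alpha=\infty$ the nonlinear equation has a Lyapunov functional, namely the smaller of the upward and downward variations of $\log f$ from pole to pole, after averaging over parallels. It shows that every solution either passes the stopping test or tends to the uniform density. Near that density, fluctuations of size $N^{-1/2}$ grow like $e^{\Gamma_\alpha t}$. Once they are macroscopic, a comparison with the Poisson kernels $|v-a\theta|^{-D}$ drives $m_t$ to a minimizer. This comparison works exactly when the uniform density is unstable, which gives the sharp threshold.
\end{proof}

\subsection{Discussion}

The three theorems concern the unmodified particle system. In contrast with \cite{FHPS,FHPS3}, they need neither a concentrated initial law nor a noise level depending on $\alpha$. In contrast with \cite{FKR}, they allow several minimizers. In Theorem \ref{general} the number of particles and the failure probability are independent of $\alpha$, while the mean-field constants in \cite{FHPS} grow exponentially with $\alpha$.

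Several ideas are borrowed. Bounding the mass near a minimizer from below and then applying Laplace's principle is the strategy of \cite{FKR}. Regularization for the Euclidean CBO equation is studied in \cite{Sun}. Logarithmic exit times from hyperbolic equilibria go back to Kifer \cite{Kifer}, and the comparison of exponential rates to \cite{FW}. Poisson kernels are familiar from the noiseless Kuramoto model \cite{LMS}, and our $L^1$ estimate is of Kru\v zkov type. A phase transition for alignment on the sphere with constant diffusion and no weights is proved in \cite{FL}. That proof uses a free energy, of which we know no analogue for \eqref{sde}.

We work in continuous time and up to the time $\tau$. We do not track the dependence of the constants on $d$. In Theorems \ref{main} and \ref{eigen}, $N$ tends to infinity with $\alpha$ fixed.

\subsection{Organization of the paper}

Section \ref{sec2} proves Theorem \ref{general}, and Section \ref{sec3} proves Theorems \ref{main} and \ref{eigen}. The proofs of the auxiliary lemmas are collected in Section \ref{sec4}. The constants $c,C>0$ may change from line to line. They never depend on $N$, and they depend on $\alpha$ only where indicated.

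\section{Global optimization guarantees}\label{sec2}

\subsection{Auxiliary lemmas}

Let $\nabla$ and $\Delta$ be the spherical gradient and Laplacian, let $\la\varphi,\rho\ra=\int\varphi\,d\rho$, and let
\[
L_m\varphi=\frac{\sigma^2}2|v-m|^2\Delta\varphi+\lambda\,m\cdot\nabla\varphi,\qquad|m|\le1.
\]
For smooth $\varphi$, It\^o's formula gives
\begin{equation}\label{ito}
d\la\varphi,\rho^N_t\ra=\la L_{m_t}\varphi,\rho^N_t\ra dt+dM^\varphi_t,\qquad
d[M^\varphi]_t=\frac{\sigma^2}N\la|v-m_t|^2|\nabla\varphi|^2,\rho^N_t\ra dt,
\end{equation}
where $M^\varphi$ is a martingale. The first lemma says that the method stops if $m_t$ stays near one point of the sphere for long enough.

\begin{lemma}\label{linger}
There are $r_0\in(0,1)$, $T_1\ge1$ and a finite set $\mathcal T\subset C^\infty(\BS)$, depending only on $d,\lambda,\sigma,\delta$, with the following property. Let $\rho_t$ be probability measures and $|m_t|\le1$, both continuous on $I=[t_0,t_0+T_1]$, with
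\begin{equation}\label{weak}
\Big|\la\varphi,\rho_{t_0+T_1}-\rho_{t_0}\ra-\int_I\la L_{m_t}\varphi,\rho_t\ra dt\Big|\le1\qquad(\varphi\in\mathcal T).
\end{equation}
Suppose that $m$ \emph{lingers} on $I$, meaning that $T_1^{-1}\int_I|m_t-z|\,dt\le r_0$ for some $z\in\BS$. Then $R(\rho_t,m_t)<\delta$ at an interior time of $I$.
\end{lemma}

Up to a change of measure, particle $i$ is a spherical Brownian motion run with the \emph{clock}
\[
\kappa_i(t)=\sigma^2\int_0^t|V^i_u-m_u|^2du\le4\sigma^2t.
\]
The second lemma says that events expressed in these clocks behave almost as if they were independent, whatever the consensus point does. A \emph{tube} is an open subset of $[0,\infty)\times\BS$.

\begin{lemma}\label{tube}
Let the $V^i$ solve \eqref{sde} from deterministic points, with any $\lambda\in\RR$ and any continuous adapted $m_t$ in the closed unit ball. Fix $T>0$ and tubes $O_i$. Let $p_i$ be the probability that the graph of a spherical Brownian motion from $V^i_0$ stays in $O_i$ up to time $4\sigma^2T+1$. Set
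\begin{gather*}
A_i=\{(\kappa_i(t),V^i_t)\in O_i\text{ for all }t\le T\},\\
G(p)=\max\big\{e^{-\lambda^2T/\sigma^2}p^2,\ 1-e^{\lambda^2T/(2\sigma^2)}\sqrt{1-p}\big\}.
\end{gather*}
Then, with $i$ ranging over any set of indices,
\[
\PP\Big(\bigcap_iA_i\Big)\ge\prod_iG(p_i),\qquad
\PP\Big(\sum_i1_{A_i}\le\frac12\sum_iG(p_i)\Big)\le\exp\Big(-\frac17\sum_iG(p_i)\Big).
\]
\end{lemma}

We mostly use one family of tubes. Put $J=\lceil4\pi/r_0\rceil$, $T_2=JT_1$ and $\kappa_*=\sigma^2T_1r_0^2/4$. Let $0<\kappa_0\le\kappa_*$, and let $\ell:[0,\kappa_0]\to\BS$ be a minimal geodesic from $x$ to $z$ at constant speed. For open $U\subset\BS$, the tube $O(x,z,U)$ consists of the $(\kappa,v)$ such that
\[
|v-\ell(\kappa)|<r_0/4\ \text{ if }\kappa\le\kappa_0,\qquad\text{and}\qquad v\in U\ \text{ if }\kappa\ge\kappa_0.
\]

\begin{lemma}\label{clock}
Fix $T\ge T_2$.
\begin{enumerate}
\item[(a)] If $m$ lingers on no subinterval of $[0,T_2]$, then a particle that stays in $O(x,z,U)$ lies in $U$ at all times in $[T_2,T]$.
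\item[(b)] For $U=B_r(z)$, the Brownian probability of staying in $O(x,z,U)$ from $x$ is at least some $p(\kappa_0,r)>0$, for all $x,z$.
\item[(c)] Let $\ZZ$ be polar. For suitably small $\kappa_0$ and $\varrho$, the corresponding probability for $O(x,x,\{\dist(\cdot,\ZZ)>\varrho\})$ is arbitrarily close to one, uniformly in $x$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{general}}

We show that a wrong stop has an exponential cost independent of $\alpha$, whereas stopping has an arbitrarily small exponential cost when $\alpha$ is large.

Take $T=2T_2$ in Lemma \ref{tube}, and consider the windows $W_j=[jT_2,(j+2)T_2]$. Call $W_j$ \emph{regular} if $(\rho^N,m)$ satisfies \eqref{weak} on all its subintervals of length $T_1$. By \eqref{ito} and the exponential martingale inequality, this fails with probability at most $Ce^{-c_1N}$, conditionally on the past $\mathcal F_{jT_2}$. If $j\ge1$, $W_j$ is regular and $m$ lingers on $I\subset W_j$, then $\tau<\sup I$ by Lemma \ref{linger}.

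\emph{Step 1: particles remain near a minimizer.} Fix $v^*\in\ZZ$ and $r\in(0,1)$ with
\begin{equation}\label{gap}
\sup_{B_r(v^*)}\EE<\inf\{\EE(v):\dist(v,\ZZ)\ge\sqrt\delta\}.
\end{equation}
Let $p>0$ be a small constant. For $j\ge1$, let $E_j$ be the event that $\rho^N_t(B_r(v^*))<p$ at some $t\le\tau$ in the second half of $W_j$. Let $E_0$ be the event that this happens at some $t\in[1,2T_2]$. We claim that
\begin{equation}\label{Ej}
\PP(E_j)\le Ce^{-c_2N}\,\PP(\tau>jT_2)\qquad(j\ge0).
\end{equation}

For $j\ge1$, condition on $\mathcal F_{jT_2}$ and restart the clocks. Give particle $i$ the tube $O(V^i_{jT_2},v^*,B_r(v^*))$ with $\kappa_0=\kappa_*$. By Lemmas \ref{tube} and \ref{clock}(b), at least $pN$ particles stay in their tubes, except with exponentially small probability. If $W_j$ is regular and $\tau\ge(j+1)T_2$, then $m$ does not linger in the first half of $W_j$. Lemma \ref{clock}(a) now gives \eqref{Ej}.

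For $j=0$ we use the initial variance. At least $\nu N^2/4$ ordered pairs of particles start at distance at least $\sqrt\nu$. Cover $\BS$ by finitely many closed caps of diameter less than $\min\{\sqrt\nu,r\}/4$. Then two disjoint caps of the cover contain at least $cN$ particles each. Since $d\ge3$, they have connected open neighborhoods $U_1,U_2$, at a distance $b>0$ from each other, that both meet $B_r(v^*)$. We fix these sets once for each pair of disjoint caps.

Give the particles of the $l$-th cap the tube defined by $v\in U_l$ for all $\kappa$, and $v\in B_r(v^*)$ for $\kappa\ge\sigma^2b^2/4$. The support theorem and compactness bound the Brownian probabilities from below. Hence at least $pN$ particles from each cap stay in their tubes, except with exponentially small probability. If $i$ and $i'$ are such particles from different caps, then $|V^i-m|^2+|V^{i'}-m|^2\ge b^2/2$, so that $\kappa_i(1)+\kappa_{i'}(1)\ge\sigma^2b^2/2$. For one of the two caps, all these particles therefore have clocks at least $\sigma^2b^2/4$ at time $1$. This proves \eqref{Ej}.

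\emph{Step 2: termination.} Let $\eps=\min\{c_1,c_2\}/5$. By Lemma \ref{clock}(c), choose $\kappa_0,\varrho$ so that the tubes avoiding $\ZZ$ have $G\ge e^{-\eps}$. Next choose $r'<r_0/2$ and $g>0$ with
\[
\sup_{B_{r'}(v^*)}\EE+g\le\inf\{\EE(v):\dist(v,\ZZ)\ge\varrho\}.
\]
Finally choose $\beta\in(0,\frac12)$ with $G(p(\kappa_0,r'))^{2\beta}\ge e^{-\eps}$.

At time $jT_2$, with $j\ge1$, give the first $\lceil\beta N\rceil$ particles the tubes leading to $B_{r'}(v^*)$, and give all the others the tubes avoiding $\ZZ$. For $N\ge1/\beta$, all particles stay in their tubes with conditional probability at least $e^{-2\eps N}$. On this event, either $m$ lingers in the first half of $W_j$, or Lemma \ref{clock}(a) gives
\[
|m_t-v^*|\le r'+2\beta^{-1}e^{-\alpha g}\le r_0
\]
throughout the second half, provided $\alpha\ge\alpha_0$. In both cases $m$ lingers in $W_j$. For $N\ge N_0$ we obtain
\[
\PP\big(\tau\le(j+2)T_2\mid\mathcal F_{jT_2}\big)\ge e^{-2\eps N}-Ce^{-c_1N}\ge e^{-3\eps N},
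\]
and hence $\mathbb E\tau\le3T_2e^{3\eps N}$.

\emph{Step 3: the output.} By \eqref{Ej}, $\PP(\bigcup_jE_j)\le Ce^{-c_2N}(1+\mathbb E\tau)\le e^{-cN}$ for $N\ge N_0$. Suppose that no $E_j$ occurs, and let $\mu$ be the probability measure proportional to $e^{-\alpha\EE}\rho^N_\tau$. By \eqref{gap}, for $\alpha\ge\alpha_0$ more than half of its mass lies within $\sqrt\delta$ of $\ZZ$. Its mean is $m_\tau$ and its variance is $1-|m_\tau|^2\le2\delta$. So at least half of its mass lies within $2\sqrt\delta$ of $m_\tau$. The two sets intersect, which proves the theorem. \qed

\section{Symmetry breaking}\label{sec3}

From now on $\EE$ is smooth and even. We write $n=d-1$ and $c_0=n(\lambda+\sigma^2)$. Let $\|g\|_j=\|(1-\Delta)^{j/2}g\|_{L^2}$, with scalar product $(\cdot,\cdot)_j$. We fix an integer $k>d/2+3$ and abbreviate $\|\cdot\|=\|\cdot\|_k$.

\subsection{Auxiliary lemmas}

The adjoint of $L_m$ is
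\begin{equation}\label{adj}
L_m^*f=\frac{\sigma^2}2|v-m|^2\Delta f-(\lambda+2\sigma^2)\,m\cdot\nabla f+c_0\la m,v\ra f.
\end{equation}
A \emph{trajectory} is a continuous path $m_t$ in the open unit ball together with probability densities solving $\partial_tf_t=L^*_{m_t}f_t$. This equation is uniformly parabolic on bounded time intervals, so $f_t$ is smooth and positive for $t>0$, even if $f_0$ is a measure. The maximum principle gives
\begin{equation}\label{maxp}
e^{-c_0t}\min f_0\le f_t\le e^{c_0t}\max f_0.
\end{equation}

For an even probability measure $\gamma$ on $\BS$ put
\[
M_\gamma(f)=\frac{\int vf\,d\gamma}{\int f\,d\gamma},\qquad \Sigma_\gamma=\int vv^Td\gamma,\qquad A_\gamma=c_0\Sigma_\gamma-\frac{n\sigma^2}2I.
\]
Let $\Gamma(\gamma)$ be the largest eigenvalue of $A_\gamma$, so that $\Gamma(\gamma_\alpha)=\Gamma_\alpha$. We call its eigenspace the \emph{top eigenspace}. The \emph{$\gamma$-defect} of a trajectory is $\eta_t=m_t-M_\gamma(f_t)$, and a \emph{$\gamma$-solution} is a trajectory with zero defect. The $\gamma_\alpha$-solutions are the solutions of the mean-field equation of \cite{FHPS}.

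\begin{lemma}\label{energy}
Write $y_i=v_i-m_i$.
\begin{enumerate}
\item[(a)] For each $j\in\mathbb Z$, uniformly in $|m|\le1$, we have $(L_m^*g,g)_j\le C\|g\|_j^2-c\sum_i\|y_ig\|_{j+1}^2$.
\item[(b)] There is $\delta_0\in(0,\frac12)$ such that $(L_m^*g,g)_j\le-c\|g\|_{j+1}^2$ whenever $|m|\le\delta_0$, $\int g\,dv=0$ and $|j|\le k+2$.
\item[(c)] Let $\bar f_0$ range over a set of densities that is bounded in $H^{k+2}$ and bounded away from zero. There is a unique global $\gamma$-solution $(\bar f,\bar m)$ from $\bar f_0$. Every trajectory with $\gamma$-defect $\eta$ satisfies
\[
\sup_{t\le T}\big(\|f_t-\bar f_t\|+|m_t-\bar m_t|\big)\le C_T\Big(\|f_0-\bar f_0\|+\sup_{t\le T}|\eta_t|\Big).
\]
\end{enumerate}
\end{lemma}

Since $\delta_0,\delta<\frac12$, the method cannot stop while $|m_t|\le\delta_0$. The diffusion degenerates as $|m|\to1$, but it still regularizes uniformly unless $m$ lingers.

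\begin{lemma}\label{smooth}
There are $T_3$ and a set $\mathcal K$ of densities, compact in $H^{k+2}$ and bounded away from zero, with the following property. If $(f,m)$ is a trajectory and $m$ lingers on no subinterval of $[1,T_3]$, then $f_{T_3}\in\mathcal K$.
\end{lemma}

Next we associate a trajectory with the particle system. If the particles do not all coincide initially, then they never do. Indeed, the logarithm of $\sum_{i,j}|V^i-V^j|^2$ has bounded It\^o coefficients. Hence $|m_t|<1$. The \emph{shadow} of the particle system is the trajectory with this path $m_t$. It starts from $f_0=\rho^N_0$ for a deterministic initial configuration, and from $f_0=1$ for uniform initialization. With $e_t=\rho^N_t-f_t$, its $\gamma_\alpha$-defect is at most $C_\alpha\|e_t\|_{-k}$.

\begin{lemma}\label{shadow}
Let $\zeta$ be the minimum of $\log^2N$ and the first $t$ at which the set $\{u\le t:|m_u|>\delta_0\}$ has measure $\log\log\log N$. With probability tending to one,
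\begin{equation}\label{err}
\|e_t\|_{-k}^2\le N^{-1}\log N\qquad\text{for all }t\le\zeta.
\end{equation}
Moreover, for each $\eps>0$ there is $c>0$ such that, with probability tending to one, $\|e_t\|_{-k}\le\eps$ up to the minimum of $e^{cN}$ and the first time at which $|m_t|>\delta_0$.
\end{lemma}

The last two lemmas describe trajectories near the uniform density. We decompose a function of mean zero as $w=\la b,v\ra+h$, where $h$ contains the spherical harmonics of degree at least two.

\begin{lemma}\label{local}
There are $\delta_1,c_*,C,K>0$, independent of $\gamma$, with the following property. Let $f$ be a trajectory with $\gamma$-defect $\eta$, and let $\bar f$ be a $\gamma$-solution. Write $w=f-\bar f=\la b,v\ra+h$ and $\varrho=\|w\|+\|\bar f-1\|_{k+2}$. As long as $\varrho,|\eta|\le\delta_1$,
\begin{equation}\label{bh}
|\dot b-A_\gamma b|\le C(\|h\|+\varrho|b|+|\eta|),\qquad
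\frac d{dt}\|h\|\le-c_*\|h\|+C(\varrho|b|+|\eta|),
\end{equation}
and $Y=|b|+K\|h\|$ satisfies
\begin{equation}\label{Y}
\dot Y\le\big(\max\{\Gamma(\gamma),-c_*/2\}+C\varrho\big)Y+C|\eta|.
\end{equation}
For $\bar f\equiv1$ the same holds with $k+2$ in place of $k$.
\end{lemma}

\begin{lemma}\label{growth}
Let $\Gamma=\Gamma(\gamma)\ge\Gamma_0>0$, and let $b\ne0$ lie in the top eigenspace. Let $\bar f$ be the $\gamma$-solution from $1+\la b,v\ra$, and let $f$ be a trajectory with $\|f_0-\bar f_0\|+\sup|\eta|\le\eps|b|$ and $\eps\le1$. There are $\delta_2,C$, depending on $\gamma$ only through $\Gamma_0$, such that
\[
\|\bar f_t-1-e^{\Gamma t}\la b,v\ra\|_{k+2}\le C|b|^2e^{2\Gamma t},\qquad\|f_t-\bar f_t\|\le C\eps|b|e^{\Gamma t}
\]
as long as $|b|e^{\Gamma t}\le\delta_2$.
\end{lemma}

\subsection{Large time asymptotics of the mean-field equation}

Let $\theta\in\BS$, $x=\la v,\theta\ra$ and $1\le D\le d$. We call $\gamma$ \emph{$D$-axial about $\theta$} if $M_\gamma(f)\in\RR\theta$ for every positive continuous function $f$ of $x$, and
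\begin{equation}\label{axial}
\la M_\gamma(|v-a\theta|^{-D}),\theta\ra\ge a\qquad(0<a<1).
\end{equation}
The uniform law on the unit sphere of a $D$-dimensional subspace containing $\theta$ is $D$-axial. It gives equality in \eqref{axial}, because the Poisson kernel reproduces linear functions.

For axial $\gamma$, a $\gamma$-solution that initially depends only on $x$ continues to do so, and $m_t=u(t)\theta$. For $t>0$ it is a smooth function of $x\in[-1,1]$. In the proofs of the next two propositions we choose the time unit so that $\sigma^2=2$ and $\lambda=s$. By \eqref{adj}, the function $p=\partial_x\log f$ then solves $p_t=\partial_x\mathcal N[p]$, where
\[
\mathcal N[p]=q\big((1-x^2)(p_x+p^2)-nxp\big)-(s+4)u(1-x^2)p+n(s+2)ux
\]
and $q=1-2ux+u^2$.

For another function $\underline p$ put $z=\underline p-p$. Then $\mathcal N[\underline p]-\mathcal N[p]=a_2z_x+a_1z$, with
\[
a_2=q(1-x^2),\qquad a_1=q\big((1-x^2)(p+\underline p)-nx\big)-(s+4)u(1-x^2).
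\]
Here $a_2\ge0$, $a_2(\pm1)=0$ and $a_1(1)\le0\le a_1(-1)$. It follows that
\begin{equation}\label{L1}
\Big[\int_{-1}^1z_+\,dx\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\!\!\int_{\{z>0\}}\big(\underline p_t-\partial_x\mathcal N[\underline p]\big)\,dx\,dt.
\end{equation}
To see this, multiply the equation for $z$ by $\chi(z/\eps)$, where $\chi$ is smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. After integration by parts, the boundary terms and the term with $a_2$ are nonpositive. The term $\int\eps^{-1}\chi'(z/\eps)a_1zz_x$ tends to zero by dominated convergence.

\begin{proposition}\label{barrier}
Let $\gamma$ be $D$-axial about $\theta$, and let $s>s_D:=D-2+(D+3-d)_+$. Suppose that a smooth $\gamma$-solution depends only on $x$ and has $p(0,\cdot)\ge p_0>0$. Then $u(t)\to1$, at a rate depending only on $p_0,D,d,\lambda,\sigma$.
\end{proposition}

\begin{proof}
Let $\beta(t)\in(0,1)$ solve $\dot\beta=\frac14(s-s_D)\beta(1-\beta^2)$, and define $a(t)\in(0,1)$ by $\beta=2a/(1+a^2)$. Put $\ell=1-\beta x$ and
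\[
\underline p=\partial_x\log|v-a\theta|^{-D}=\frac{D\beta}{2\ell}.
\]
Choose $\beta(0)$ so small that $\underline p(0,\cdot)\le p_0$.

If $p\ge\underline p$ at some time, then $f|v-a\theta|^D$ is nondecreasing in $x$. Chebyshev's association inequality and \eqref{axial} then give $u\ge a$.

We next show that $u\ge a$ makes $\underline p$ a strict subsolution. Write $q=B\ell-H$, with $B=2u/\beta$ and $H=B-1-u^2$. For $a\le u<1$ we have $B\ge1$ and $0\le H\le B(1-\beta)$. Let $j=(s+2-D)/2>0$. Substituting $\beta x=1-\ell$ and $\beta^2(1-x^2)=2\ell-\ell^2-(1-\beta^2)$, we find, up to a term independent of $x$,
\[
\mathcal N[\underline p]=-Bj\Big(n-\frac D2\Big)\ell+\frac D{2\ell}\big(H(n-D-2)+Bj(1-\beta^2)\big)+\frac{HD(D+2)(1-\beta^2)}{4\ell^2}.
\]
Now use $\partial_x=-\beta\partial_\ell$, $n\ge D/2$ and $(1-\beta^2)/\ell\ge1-\beta$. This gives
\[
\frac{2\ell^2}{D\beta}\,\partial_x\mathcal N[\underline p]\ge Bj(1-\beta^2)+H\big(n-(D+2)\beta\big)\ge\frac{s-s_D}2(1-\beta^2).
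\]
In the last step we used $n-(D+2)\beta\ge-\frac{1+\beta}2(D+3-d)_+$. On the other hand,
\[
\frac{2\ell^2}{D\beta}\,\underline p_t=\frac{\dot\beta}\beta=\frac{s-s_D}4(1-\beta^2).
\]
Hence $\underline p_t<\partial_x\mathcal N[\underline p]$ on $[-1,1]$.

If $p\ge\underline p$ up to time $t_1$, this strict inequality holds at $t_1$, and by continuity slightly beyond it. By \eqref{L1}, the bound $p\ge\underline p$ also extends beyond $t_1$. It therefore holds for all times, and $u(t)\ge a(t)\to1$.
\end{proof}

\begin{corollary}\label{exit}
Let $\Gamma=\Gamma(\gamma)>0$, with top eigenspace $F$. Let $\gamma$ be $D$-axial about every unit vector of $F$, and let $s>s_D$. There are $\eps_0,T_4$ with the following property. Let $b\in F$ with $0<|b|\le\eps_0$, and put $t_b=\Gamma^{-1}\log(1/|b|)$. Every trajectory with
\[
\|f_0-1-\la b,v\ra\|+\sup_{t\le t_b+T_4}|\eta_t|\le\eps_0|b|
\]
has $R(f_t,m_t)<\delta/2$ at some $t\in[1,t_b+T_4]$. It also satisfies $|m_t|\le\delta_0$ for $t\le t_b-T_4$, and $\dist(m_t,F)\le\delta/2$ for $t\le t_b+T_4$.
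\end{corollary}

\begin{proof}
The solution $\bar f$ of Lemma \ref{growth} depends only on $\la v,\theta\ra$, where $\theta=b/|b|$. Decrease $\delta_2$ if necessary, and define $t_1$ by $|b|e^{\Gamma t_1}=\delta_2$. Then $|\bar m_t|\le\delta_0/2$ for $t\le t_1$, and $\partial_x\log\bar f_{t_1}\ge\delta_2/2$. Here we used $|\partial_xg|\le C\|g\|_{C^2(\BS)}$ for functions $g$ of $x$.

By Proposition \ref{barrier}, $\bar m_{t_1+t}\to\theta$ at a rate independent of $b$. Lemma \ref{linger} with tolerance $\delta/4$ gives $R(\bar f,\bar m)<\delta/4$ within a bounded time after $t_1+1$. Up to any fixed time after $t_1$, Lemmas \ref{growth} and \ref{energy}(c) give $\|f-\bar f\|+|m-\bar m|\le C\eps_0$. It remains to choose $T_4$ large and then $\eps_0$ small.
\end{proof}

For two antipodal minimizers we can treat all initial data.

\begin{proposition}\label{dichotomy}
Let $\gamma=\frac12(\delta_\theta+\delta_{-\theta})$. Every $\gamma$-solution with positive initial datum in $H^{k+2}$ either has $R(f_t,m_t)<\delta$ at some time, or converges to $1$ in $H^k$.
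\end{proposition}

\begin{proof}
We may start at a positive time, so that $f_0$ is smooth. We have $m_t=u(t)\theta$. The average $\tilde f$ of $f$ over the rotations fixing $\theta$ is a $\gamma$-solution with the same $u$. Put
\[
p=\partial_x\log\tilde f,\qquad P_\pm=\int_{-1}^1p_\pm\,dx,\qquad\Lambda=\min\{P_+,P_-\}.
\]
Then $u=\tanh\big((P_+-P_-)/2\big)$. Taking $\underline p=0$ in \eqref{L1} gives
\begin{equation}\label{lyap}
P_-(t_2)-P_-(t_1)\le-n(s+2)\int_{t_1}^{t_2}u(t)\,\big|\{x:p(t,x)<0\}\big|\,dt.
\end{equation}
The symmetric inequality holds for $P_+$. We have $\Lambda=P_-$ when $u\ge0$, and $\Lambda=P_+$ when $u\le0$. The upper right Dini derivative of $\Lambda$ is therefore nonpositive, so $\Lambda$ is nonincreasing.

Suppose first that $\sup|u|=1$, so that $|P_+-P_-|$ is unbounded. We have
\[
|P_+-P_-|\le\log\frac{\max\tilde f}{\min\tilde f}\le P_++P_-\le|P_+-P_-|+2\Lambda(0).
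\]
By \eqref{maxp}, the logarithm grows at rate at most $2c_0$. So if $|P_+-P_-|$ is large at time $t$, it is large throughout $[t-T_1,t]$. Then $m$ lingers near $\theta$ or $-\theta$, and Lemma \ref{linger} gives the first alternative.

Suppose now that $\sup|u|<1$. The equation is then uniformly parabolic, so $f_t$ is bounded in every $H^j$ and bounded away from zero. Translates of $f$ by times tending to infinity converge along subsequences to $\gamma$-solutions defined for all $t\in\RR$. For each such limit, $\Lambda$ is constant.

Assume that a limit has $u(t_0)>0$. By \eqref{lyap}, it has $p\ge0$ for $t$ near $t_0$. At a zero $(t_0,x_0)$ of $p$ we would get
\[
0=p_t=a_2p_{xx}+(\partial_xa_2+a_1)p_x+n(s+2)u>0.
\]
Indeed, at an interior minimum $p_x=0$ and $p_{xx}\ge0$. At $x_0=\pm1$ we have $a_2=0$, $\partial_xa_2+a_1=\mp(n+2)q$ and $\mp p_x\ge0$. Hence $p(t_0,\cdot)>0$ on $[-1,1]$, and the same holds for the original $\tilde f$ at some time. Since $s_1\le0<s$, Proposition \ref{barrier} gives $u\to1$, a contradiction.

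The case $u(t_0)<0$ is symmetric. Every limit thus has $u\equiv0$. It is then a bounded solution of the heat equation on $\RR\times\BS$, and so it equals $1$.
\end{proof}

\subsection{Amplification of the fluctuations}

From now on $f$ is the shadow, and $\eps_N=N^{-1/2}\log N$. We discard events of probability $o(1)$ without further mention, and we argue up to the time $\zeta$ of Lemma \ref{shadow}. Up to that time the $\gamma_\alpha$-defect is $o(\eps_N)$ and $R(\rho^N_t,m_t)=R(f_t,m_t)+o(1)$. Wherever \eqref{err} is used, the resulting estimates show that the elapsed time is $O(\log N)$ and that the time spent with $|m_t|>\delta_0$ is bounded. So for large $N$ the time $\zeta$ is not reached.

\begin{proposition}\label{amplify}
Fix $\alpha$ with $\Gamma=\Gamma_\alpha>0$, and put $t_N=\log N/(4\Gamma)$. Let $t_*$ be a stopping time. On the event $\|f_{t_*}-1\|\le\eps_N$, we have $\|f_t-1\|\le C_\alpha N^{-1/4}\log N$ on $[t_*,t_*+t_N]$. Moreover, there is $b$ in the top eigenspace of $A_{\gamma_\alpha}$ with
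\[
\|f_{t_*+t_N}-1-\la b,v\ra\|=o(|b|),\qquad\frac{c_\alpha}{\log N}\le N^{1/4}|b|\le C_\alpha\log N.
\]
\end{proposition}

\begin{proof}
We count time from $t_*$ and allow the constants to depend on $\alpha$. Write $f_t-1=\la b_t,v\ra+h_t$. Lemma \ref{local} with $\bar f=1$ gives, for $t\le t_N$,
\[
\|f_t-1\|\le C\eps_Ne^{\Gamma t},\qquad\|h_t\|+|\dot b_t-A_{\gamma_\alpha}b_t|\le CN^{-1/2}\log^2N.
\]
Let $\Gamma'\in(0,\Gamma)$ exceed the other eigenvalues of $A_{\gamma_\alpha}$. The component of $b_{t_N}$ orthogonal to the top eigenspace is at most $CN^{-1/2}e^{\Gamma't_N}\log^2N$, which is $o(N^{-1/4}/\log N)$. It remains to bound the top component from below.

Let $\theta$ be a unit vector of the top eigenspace, let $\omega$ be the density of $\gamma_\alpha$, and put
\[
\psi=\Big(\Gamma-\frac{\sigma^2}2\Delta\Big)^{-1}\big(\la\theta,v\ra\omega\big),\qquad\xi_t=\la\psi,\rho^N_t\ra.
\]
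The function $\psi$ is smooth and odd, and $\int v\psi\,dv=(\Gamma+n\sigma^2/2)^{-1}\Sigma_{\gamma_\alpha}\theta=\theta/c_0$. Let $\varrho=\|\rho^N_t-1\|_{-k}$, so that $|m_t|\le C\varrho$. Then
\begin{align*}
\la L_0\psi,\rho^N\ra&=\Gamma\xi-\la\theta,m\ra\la\omega,\rho^N\ra=\Gamma\xi-\la\theta,m\ra+O(\varrho^2),\\
\la(L_m-L_0)\psi,\rho^N\ra&=\int\psi\,L_m^*1\,dv+O(\varrho^2)=\la\theta,m\ra+O(\varrho^2).
\end{align*}
The terms $\la\theta,m\ra$ cancel in the sum. Since $\varrho\le C\eps_Ne^{\Gamma t}$, \eqref{ito} yields
\[
N^{1/4}\xi_{t_N}=\sqrt N\,\xi_0+\sqrt N\int_0^{t_N}e^{-\Gamma t}dM^\psi_t+O(N^{-1/4}\log^2N).
\]

The quadratic variation of the middle term tends to $\varsigma=\sigma^2\|\nabla\psi\|_{L^2}^2/(2\Gamma)>0$. By the Dambis--Dubins--Schwarz theorem, this term differs by $o(1)$ in probability from a Gaussian variable of variance $\varsigma$ that is independent of $\mathcal F_{t_*}$. Whatever the value of $\xi_0$, we get $N^{1/4}|\xi_{t_N}|\ge1/\log N$ outside an event of probability $o(1)$. Finally, $\xi_t=\la\theta,b_t\ra/c_0+O(\|h_t\|+\|e_t\|_{-k})$, which gives the lower bound.
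\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
The set $\ZZ$ is polar, and the variance of a uniform sample tends to one. The bound on $\dist(m_\tau,\ZZ)$ thus follows from Theorem \ref{general}.

Let $\gamma$ be the uniform law on $\ZZ$. Then $A_{\gamma_\alpha}\to A_\gamma$. The matrix $A_\gamma$ has the eigenvalue $n\sigma^2(s+2-D)/(2D)$ on $F$ and the eigenvalue $-n\sigma^2/2$ on $F^\perp$. By the restriction on $D$, the condition $s>D-2$ implies $s>s_D$. We assume it in Steps 1--3.

Weak convergence also gives
\begin{equation}\label{alphainf}
|M_{\gamma_\alpha}(f)-M_\gamma(f)|\le o(1)\,\|f\|/\min f\qquad(\alpha\to\infty).
\end{equation}
By \eqref{maxp} and Lemma \ref{energy}(a), the ratio $\|f\|/\min f$ grows at most exponentially along any trajectory. Suppose the shadow is in $\mathcal K$ or near $1$. Its $\gamma$-defect then remains as small as we wish for any prescribed length of time, if first $\alpha$ and then $N$ is large.

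\emph{Step 1: leaving the uniform state leads to a stop.} Fix a small $\delta_3$, independent of $\alpha$ and $N$. Suppose that $\|f_{t_0}-1\|\le\delta_3^2$, and let $t_e$ be the first later time with $\|f_t-1\|=\delta_3$. We may assume that the $\gamma$-defect is at most $\delta_3^2$ from $t_0$ until any prescribed time after $t_e$. In particular $|m_t|\le\delta_0$ on $[t_0,t_e]$.

Apply \eqref{bh} for $\gamma$ with $\bar f=1$. On $[t_0,t_e]$, both $h$ and the component of $b$ in $F^\perp$ remain $O(\delta_3^2)$. Hence $f_{t_e}=1+\la b,v\ra+O(\delta_3^2)$ in $H^k$, with $b\in F$ of size comparable to $\delta_3$. For small $\delta_3$, Corollary \ref{exit} gives $\tau\le t_e+C$.

\emph{Step 2: the exit time from microscopic size.} Suppose that $\|f_{t_*}-1\|\le\eps_N$ at a stopping time $t_*$. Apply Proposition \ref{amplify}, and then Lemma \ref{growth} for $\gamma_\alpha$ with $\Gamma_0=\Gamma(\gamma)/2$. If $\delta_3$ is small compared with $\delta_2$, the norm $\|f_t-1\|$ first reaches $\delta_3$ at the time
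\[
t_*+t_N+\Gamma_\alpha^{-1}\log(1/|b|)+O(1)=t_*+\frac{\log N}{2\Gamma_\alpha}+O(\log\log N).
\]
For uniform initialization we can take $t_0=t_*=0$. Together with Step 1, this proves (ii).

\emph{Step 3: arbitrary initial configurations.} Let $D=1$, and consider any sequence of initial configurations of variance at least $\nu$. By \eqref{ito} and Lemmas \ref{linger} and \ref{smooth}, either $\tau\le T_3$ or $f_{T_3}\in\mathcal K$.

By Proposition \ref{dichotomy}, Lemma \ref{energy}(c) and the compactness of $\mathcal K$, there are $T_5,\eps>0$ with the following property. Every trajectory that starts in $\mathcal K$ and has $\gamma$-defect at most $\eps$ reaches $R<\delta-\eps$ or $\|f-1\|<\delta_3^2$ within time $T_5$. In the first case $\tau\le T_3+T_5$.

Otherwise let $t_0\le T_3+T_5$ be the first time after $T_3$ with $\|f-1\|\le\delta_3^2$. Let $t_*$ be the first time from $t_0$ on with $\|f-1\|\notin(\eps_N,\delta_3)$. By Steps 1 and 2, it suffices to show that $t_*-t_0\le C\log N$.

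For large $\alpha$ the spectrum of $A_{\gamma_\alpha}$ is bounded away from zero. Write $f-1=\la b_++b_-,v\ra+h$, where $b_\pm$ lie in the positive and negative spectral subspaces. Put $U=|b_+|$ and $S=|b_-|+K\|h\|$. On $[t_0,t_*]$, \eqref{bh} for $\gamma_\alpha$ gives
\[
\dot U\ge cU-C(S+\delta_3U+|\eta|),\qquad\dot S\le-cS+C(\delta_3U+\delta_3S+|\eta|).
\]
Here $|\eta|=o(\eps_N)$ and $U+S\ge c\eps_N$. Choose $K'$ large and then $\delta_3$ small. The function $X=U-K'S$ then satisfies
\[
\dot X\ge c(U+K'S)\ge c'(|X|+\eps_N).
\]
Since $X$ is bounded on $[t_0,t_*]$, this forces $t_*-t_0\le C\log N$, and (i) follows.

\emph{Step 4: the stable case.} If $s<D-2$, then $\Gamma_\alpha<0$ for large $\alpha$. Apply \eqref{Y} for $\gamma_\alpha$, with $f_0=\bar f=1$. As long as the defect has stayed below a small $\eps$, we get $\|f_t-1\|\le C\eps$ and $|m_t|\le\delta_0/2$. By the second part of Lemma \ref{shadow}, this lasts until time $e^{c_\alpha N}$. This proves (iii).
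\end{proof}

\begin{proof}[Proof of Theorem \ref{eigen}]
Let $F$ be the leading eigenspace of $Q$, so that $\ZZ=F\cap\BS$. In an eigenbasis of $Q$ the matrix $\Sigma_{\gamma_\alpha}$ is diagonal. If $Q_{ii}>Q_{jj}$, exchanging $v_i$ and $v_j$ shows that $\int(v_i^2-v_j^2)\,d\gamma_\alpha>0$. If $Q_{ii}=Q_{jj}$, the integral vanishes. So $F$ is the top eigenspace of $A_{\gamma_\alpha}$. Moreover $\Gamma_\alpha>0$, because $\mu_\alpha\ge1/d$ and $s>d-2$.

Let $\theta\in\ZZ$, and write $v=x\theta+\sqrt{1-x^2}\,y$ with $y\perp\theta$. The form $\la v,Qv\ra$ is even in $x$, even in $y$, and nondecreasing in $|x|$. Under the probability measure proportional to $|v-a\theta|^{-d}dv$, the variable $x$ has mean $a$, and its conditional mean given $|x|$ increases with $|x|$. Reweighting by $e^{\alpha\la v,Qv\ra}$ can therefore only increase the mean of $x$. Hence $\gamma_\alpha$ is $d$-axial about $\theta$, and $s>d+1=s_d$.

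Apply Proposition \ref{amplify} with $t_*=0$, followed by Corollary \ref{exit} for $\gamma_\alpha$ itself. They give \eqref{cutoff} and $\dist(m_\tau,F)\le\delta/2$. Since $|m_\tau|\ge1-\delta$, we conclude that $\dist(m_\tau,\ZZ)\le2\delta$.
\end{proof}

\section{Auxiliary Results and Proofs}\label{sec4}

\subsection{Proofs of the particle lemmas}

\begin{proof}[Proof of Lemma \ref{linger}]
For $s\le d-3$ take $r_0=\delta/2$, $T_1=1$ and $\mathcal T=\emptyset$. Otherwise choose $a\in(0,1)$ with $2a<s-d+3$. For $z\in\BS$ and $x=\la v,z\ra<1$,
\[
L_z(1-x)^a=a(1-x)^a\Big(\sigma^2\big((a-1)(1+x)+(d-1)x\big)-\lambda(1+x)\Big)\le-c(1-x)^a,
\]
because the last factor is affine in $x$ and negative at $x=\pm1$.

Put $\varphi_z=(1-x+\omega)^a$ with $0<\omega\le1$. As $\omega\to0$, $L_z\varphi_z$ converges to $L_z(1-x)^a$ uniformly. Indeed, it converges locally uniformly for $x<1$, and $|L_z\varphi_z|\le C\varphi_z$. Thus
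\[
L_m\varphi_z\le-c\varphi_z+\eps(\omega)+C_\omega|m-z|,\qquad\text{where }\eps(\omega)\to0.
\]
Let $\mathcal T$ consist of the $\varphi_z$ with $z$ in a finite $r_0$-net of $\BS$. If $m$ lingers on $I$, then \eqref{weak} gives, for some $z$ in the net,
\[
\Phi:=\frac1{T_1}\int_I\la\varphi_z,\rho_t\ra dt\le C\Big(\frac1{T_1}+\eps(\omega)+C_\omega r_0\Big).
\]
Since $|v-z|^2\le4\varphi_z$, the average of $R$ over $I$ is at most $2\sqrt\Phi+2r_0$. This is less than $\delta$ if we choose first $\omega$ and then $r_0$ and $T_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{tube}]
Put $a=\lambda^2/\sigma^2$. Since $P(v)m=P(v)(m-v)$, the first term of \eqref{sde} is absorbed by replacing $dB^i$ with $dB^i+\vartheta^idt$, where $|\vartheta^i|^2\le a$. By Girsanov's theorem, under an equivalent measure $V^i$ is a spherical Brownian motion run with the clock $\kappa_i$.

Let $h_i(\kappa,x)$ be the probability that a Brownian motion started from $x$ at time $\kappa$ stays in $O_i$ up to time $4\sigma^2T+1$. It solves the backward heat equation in $O_i$. Define $H^i_t=h_i(\kappa_i(t),V^i_t)$ before the exit from $O_i$, and $H_t^i=0$ afterwards. This is a time change of a conditional probability in a Brownian filtration, so it is continuous. It\^o's formula gives $dH^i=\psi^i\cdot(dB^i+\vartheta^idt)$ for an adapted $\psi^i$.

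Dropping the index, the drifts of $H^2$ and of $\sqrt{1-H}$ satisfy
\[
2H\psi\cdot\vartheta+|\psi|^2\ge-aH^2,\qquad
-\frac{\psi\cdot\vartheta}{2\sqrt{1-H}}-\frac{|\psi|^2}{8(1-H)^{3/2}}\le\frac a2\sqrt{1-H}.
\]
For the second one, replace $1-H$ by $1-H+\eps$ and let $\eps\to0$. It follows that
\[
\Phi^i_t=\max\Big\{e^{-a(T-t)}(H^i_t)^2,\ 1-e^{a(T-t)/2}\sqrt{1-H^i_t}\Big\}
\]
is a continuous submartingale with values in $[0,1]$. It satisfies $\Phi^i_0=G(p_i)$ and $\Phi^i_T\le1_{A_i}$.

The martingale parts of different $\Phi^i$ are driven by different $B^i$, so they are orthogonal. Hence $\prod_i\Phi^i$ is a submartingale, which proves the first inequality. Likewise $\prod_i(1-\Phi^i/2)$ is a supermartingale, so
\[
\mathbb E\,2^{-\sum_i1_{A_i}}\le\prod_i\big(1-G(p_i)/2\big)\le e^{-\frac12\sum_iG(p_i)}.
\]
Markov's inequality and $(1-\log2)/2>1/7$ give the second inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clock}]
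(a) Suppose that the clock is below $\kappa_0$ at time $T_2$. Divide $[0,\kappa_0]$ into $J$ equal parts. The clock stays in one of them during a time interval $I$ of length $T_1$. On $I$ the particle is within $r_0/4+\pi/J\le r_0/2$ of a fixed point of $\BS$. By the Cauchy--Schwarz inequality, its average distance from $m_t$ on $I$ is at most $(\kappa_0/(\sigma^2T_1))^{1/2}\le r_0/2$. So $m$ lingers on $I$, a contradiction.

(b) This follows from the support theorem and compactness.

(c) Choose $\kappa_0$ so that Brownian motion is unlikely to move by $r_0/4$ before time $\kappa_0$. Its density at time $\kappa_0/2$ is bounded, uniformly in $x$. The probability that it comes within $\varrho$ of $\ZZ$ during $[\kappa_0,4\sigma^2T+1]$ is therefore at most a constant times the same probability for a stationary Brownian motion. As $\varrho\to0$, the latter decreases to the probability of hitting $\ZZ$, which is zero.
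\end{proof}

\subsection{Regularity and stability results}

\begin{proof}[Proof of Lemma \ref{energy}]
We use two standard commutator estimates. A first-order operator $X$ with smooth real coefficients satisfies $|(Xg,g)_j|\le C\|g\|_j^2$. The $H^j$-adjoint $y^\dagger$ of multiplication by a smooth function $y$ differs from $y$ by an operator of order $-1$.

(a) We have $L_m^*g=\frac{\sigma^2}2\sum_iy_i\Delta(y_ig)+Xg$ for such an $X$, and
\[
(\Delta(y_ig),y_i^\dagger g)_j\le-\|y_ig\|_{j+1}^2+C\|y_ig\|_{j+1}\|g\|_j.
\]
Young's inequality gives the claim.

(b) This follows from the spectral gap of $L_0^*=\frac{\sigma^2}2\Delta$ and the bound
\begin{equation}\label{Ldiff}
\|(L_m^*-L_{m'}^*)g\|_{j-1}\le C|m-m'|\,\|g\|_{j+1}.
\end{equation}

(c) The difference $w=f-\bar f$ satisfies
\begin{equation}\label{diff}
\partial_tw=L_m^*w+(L_m^*-L_{\bar m}^*)\bar f,\qquad
m-\bar m=\eta+\frac{\int(v-M_\gamma(f))\,w\,d\gamma}{\int\bar f\,d\gamma}.
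\end{equation}
By (a) and \eqref{maxp}, $\|\bar f\|_{k+2}$ and $1/\min\bar f$ are bounded on $[0,T]$. The estimate now follows from (a), \eqref{Ldiff} and Gronwall's inequality.

The same bounds show that the map sending a path $m$ to the path $M_\gamma(f)$ is a contraction on short time intervals. Its values lie in the open unit ball, since $|M_\gamma(f)|\le1-\min f/\max f$ for even $\gamma$. The a priori bounds extend the fixed point to all times. For axial $\gamma$ and data depending only on $x$, this map preserves the paths in $\RR\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{smooth}]
We first gain one derivative on an interval where $m$ does not linger, which we call $[0,T_1]$. By Lemma \ref{energy}(a),
\begin{equation}\label{diss}
\int_0^{T_1}\sum_i\|y_i(t)f_t\|_{j+1}^2\,dt\le C\|f_0\|_j^2.
\end{equation}
Fix $t'$ and $l$, and let $\chi=y_l(t')$. Since $m\cdot\nabla\chi=-(v-m)\cdot\nabla\chi$, formula \eqref{adj} gives
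\[
L_m^*(\chi f)-\chi L_m^*f=\sum_i\big(\sigma^2y_i\nabla\chi\cdot\nabla(y_if)+\phi_i\,y_if\big),
\]
with smooth functions $\phi_i$ whose derivatives are uniformly bounded. The $H^{j+1}$ product of this commutator with $\chi f$ is at most
\[
C\sum_i\|y_if\|_{j+1}\big(\|y_i\chi f\|_{j+2}+\|\chi f\|_{j+1}\big)
\]
in absolute value. Lemma \ref{energy}(a) at level $j+1$ absorbs the highest-order terms. Hence
\[
\frac d{dt}\|\chi f\|_{j+1}^2\le C\|\chi f\|_{j+1}^2+C\sum_i\|y_if\|_{j+1}^2.
\]
Integrating from $t'$ to $T_1$ and using \eqref{diss}, we get
\[
\|y_l(t')f_{T_1}\|_{j+1}\le C\|y_l(t')f_{t'}\|_{j+1}+C\|f_0\|_j.
\]
Multiply the function on the left by $y_l(t')$, sum over $l$ and integrate in $t'$. By \eqref{diss} again,
\[
\|\Theta f_{T_1}\|_{j+1}\le C\|f_0\|_j,\qquad\Theta(v)=\int_0^{T_1}|v-m_t|^2dt.
\]
The function $\Theta$ is affine, and $\Theta\ge T_1r_0^2$ on $\BS$ because $m$ does not linger. Thus $\|f_{T_1}\|_{j+1}\le C\|f_0\|_j$.

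Probability measures are bounded in $H^{-k}$, so $\|f\|_{k+3}\le C$ after $2k+3$ such intervals. At that time $f\ge\frac12$ on a ball $B_r(z)$ whose radius is bounded below. We wait a further time $T_2$, during which $\|f\|_{k+3}$ stays bounded, and set $T_3=1+(2k+3)T_1+T_2$.

By \eqref{adj} and the Feynman--Kac formula,
\[
f_{T_3}(x)\ge\tfrac12e^{-c_0T_2}\,\PP\big(X_{T_2}\in B_r(z)\big).
\]
Here $X$ solves \eqref{sde} from $x$, with $\lambda$ replaced by $-(\lambda+2\sigma^2)$ and with the time-reversed path $m$. Lemma \ref{tube} for one particle and Lemma \ref{clock}(a),(b) bound this probability from below. We can therefore take for $\mathcal K$ the set of densities with $\|f\|_{k+3}\le C$ and $f\ge1/C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{shadow}]
The map $v\mapsto\delta_v$ is $C^2$ with values in $H^{-k}$. By \eqref{ito}, $de=L_m^*e\,dt+dM$, where $M$ is a martingale in $H^{-k}$ whose quadratic variation grows at rate at most $C/N$.

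Put $X=N\|e\|_{-k}^2$. By Lemma \ref{energy}, the drift of $X$ is at most $C-cX$ when $|m|\le\delta_0$, and at most $C+CX$ otherwise. Moreover $d[X]\le CX\,dt$. The variables $X_0$ are tight, since $\mathbb EX_0\le C$.

Let $a_t=a_0\exp\big(-C_1|\{u\le t:|m_u|>\delta_0\}|\big)$, with $a_0$ small and $C_1$ large. By It\^o's formula, $\Phi=e^{a_tX}$ has drift at most $\Phi(C-c\log\Phi)\le C'$ in both regimes. Optional stopping gives, for all $T,y,K>0$,
\[
\PP\Big(\sup_{t\le T}\Phi_t\ge y\Big)\le\PP(\Phi_0>K)+\frac{K+C'T}y.
\]
For the first claim take $T=\log^2N$ and $y=\exp\big(a_0(\log\log N)^{-C_1}\log N\big)$. For the second take $y=e^{a_0\eps^2N}$ and $T=\sqrt y$. In both cases let $N\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Since $\gamma$ is even, $\int w\,d\gamma=\int h\,d\gamma$. Hence \eqref{diff} gives
\[
m-\bar m=\Sigma_\gamma b+O(\|h\|+\varrho|b|+|\eta|),\qquad|m|\le C(\varrho+|\eta|),
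\]
and
\[
\partial_tw=L_m^*w+(L_m^*-L_{\bar m}^*)(\bar f-1)+c_0\la m-\bar m,v\ra.
\]
Projecting onto the linear functions and using \eqref{Ldiff} gives the first inequality in \eqref{bh}.

For the second, take the $H^k$ product with $h$. The last term drops out, and the middle term contributes at most $C\varrho|m-\bar m|\,\|h\|$. By Lemma \ref{energy}(b) and \eqref{Ldiff},
\[
(L_m^*w,h)_k\le-c\|h\|^2+C|m|\,|b|\,\|h\|.
\]
For small $\delta_1$ this proves \eqref{bh}. Inequality \eqref{Y} follows with $K=2C/c_*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{growth}]
Put $\beta_t=|b|e^{\Gamma t}$. First apply Lemma \ref{local} in $H^{k+2}$ to $\bar f-1$. Then $\dot Y\le\Gamma Y+CY^2$, so $Y\le2\beta_t$ as long as $\beta_t\le\delta_2$. By \eqref{bh}, the higher harmonics of $\bar f_t$ are $O(\beta_t^2)$. Variation of constants then shows that its linear part is $e^{\Gamma t}b+O(\beta_t^2)$.

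Next apply \eqref{Y} to $w=f-\bar f$. As long as $\|w\|\le C'\beta_t$, we have $\int\varrho\,dt\le C(1+C')\delta_2/\Gamma_0$, which is at most one for small $\delta_2$. Gronwall's inequality gives $\|w\|\le C\eps\beta_t$, with $C$ independent of $C'$. Taking $C'>C$ closes the argument.
\end{proof}

\section{Conclusions}

Consensus-based optimization on the sphere needs neither well-prepared data nor a unique minimizer. Whenever the set of minimizers is polar, the stopped method is accurate except with exponentially small probability. On symmetric problems its convergence is a finite-particle effect, and its running time is governed by the largest eigenvalue of the Gibbs covariance. Two questions remain open. One is the running time for general sets of minimizers when the noise is weak. The other is how $N$ must grow with $\alpha$ and $d$ for \eqref{cutoff} to hold.

\end{document}
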